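# Limits of Projection-Based Moment Matching for Proportionally Damped Second-Order Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng and Ionescu parameterize second-order models that match prescribed moments, and they select the passive, two-sided and derivative-matching members by projection. We determine how far these models can be improved. The systems considered are single-input, collocated and positive definite, with damping $D=\alpha M+\beta K$, $\zeta=\sqrt{\alpha\beta}\in(0,1)$, and no overdamped mode. For every such system, Galerkin moment matching at $\nu$ suitable imaginary points is optimal among all projections of dimension $\nu$, up to a factor depending only on $\zeta$. Projection itself, however, can be far from optimal. We construct systems that are exponentially close to a single oscillator and yet have the slowest possible rate of reduction by projection. At relative tolerance $\epsilon$, projection inflates the dimension in the worst case by the factor $\log(1/\epsilon)/(2\operatorname{artanh}\zeta)$, up to an additive term independent of $\epsilon$. No projection method admits an error bound in terms of the discarded Hankel singular values. A similar gap holds, with a sharp leading constant, for a uniform mass-spring chain with light ground dampers.

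## I. Introduction

Vibrating structures are usually modeled as

$$
\Sigma:\quad M\ddot x+D\dot x+Kx=Bu,\qquad y=B^\top x, \tag{1}
$$

with $x(t)\in\mathbb R^n$ and scalar $u,y$. The transfer function is $W(s)=B^\top P(s)^{-1}B$, where $P(s)=Ms^2+Ds+K$. We call $\Sigma$ *mechanical* if $M,D,K$ are symmetric positive definite and $B\ne0$. Such a system is stable, and it is passive for the velocity output.

Cheng and Ionescu [1] describe a family of second-order models that match the moments of $W$ at given points. The reduced mass and damping matrices are free parameters of this family. To obtain passivity, two-sided matching or derivative matching, they fix these parameters by projecting $M,D,K$. The second-order Arnoldi method [2] and the balancing methods of [3], [4] also project the three matrices. For first-order SISO systems, projection costs essentially nothing, because almost every model of lower order is a projection [5]. We ask what it costs in the second-order family.

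Beattie and Gugercin [6] analyzed Krylov reduction under proportional damping. They used the location of the poles on a circle and identified the shift $\sqrt{\alpha/\beta}$. We use the same geometry, and our extremal system is a variant of their tridiagonal test example. Error estimates for Markov functions in terms of Blaschke products appear in [7]–[9]. Lower bounds that compare a rational function on two sets go back to Gonchar [10].

There is also evidence that leaving the projection framework helps. Direct optimization gives smaller errors in experiments [11], an absorbing termination accelerates Lanczos approximations [12], and continuous baths can be represented by few damped modes [13]. We know of no earlier lower bound that separates all second-order projections from mechanical reduced models. Nor do we know of a result showing that moment matching is near-optimal among projections for each individual system.

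*Contributions.* The first two results concern mechanical systems with proportional damping, $0<\zeta<1$, and no overdamped mode.

1. On each such system, the passive model of [1] at suitable points is within a factor $C\zeta^{-14}$ of the best projection of the same dimension. The factor is independent of $n$ and $\nu$ (Theorem 1).
2. An explicit system has a one-mass model in the family of [1] with error $O(r^{2n})$, where $r=\sqrt{(1-\zeta)/(1+\zeta)}$. Every projection of dimension $\nu$ has error at least $r^{2\nu}/8-O(r^{2n})$, and this rate is the worst possible (Theorem 3).
3. A general lower bound holds for all projections under proportional damping, and for Galerkin projections whenever $D\le\alpha M+\beta K$, with $\alpha\beta<1$ in both cases (Theorem 2). For a uniform chain with ground dampers $\alpha\to0$, it gives the sharp leading term $\frac{2}{\pi\alpha}\log\frac1\epsilon$ of the required dimension (Theorem 4).

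Section II fixes the model classes. Sections III and IV treat improvements within and beyond projection, and Section V treats the chain. The longer proofs are in the Appendices.

*Notation.* $\|W\|_\infty=\sup_{\omega\in\mathbb R}|W(i\omega)|$, also for unstable $W$. The open unit disc is $\mathbb D$, and $\deg$ is the McMillan degree. The $n\times n$ matrix $J_n$ has ones on the first sub- and superdiagonal and zeros elsewhere. The letter $C$ denotes absolute constants.

## II. Preliminaries

### A. Reduced models

A *projection* of dimension $\nu$ is given by $U,V\in\mathbb R^{n\times\nu}$ with $U^\top MV$ nonsingular. Its transfer function is

$$
\widehat W(s)=B^\top V\,(F_2s^2+F_1s+F_0)^{-1}U^\top B,\qquad (F_2,F_1,F_0)=(U^\top MV,\,U^\top DV,\,U^\top KV). \tag{2}
$$

It is a *Galerkin* projection if $U=V$. The models in Proposition 6, Theorems 2 and 6, and Remark 3 of [1] have the form (2). Methods that treat positions and velocities with different bases, such as [14], [15], in general do not.

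Let $(L,S)$ be a real observable pair, with the eigenvalues $s_1,\dots,s_\nu$ of $S$ in the closed right half-plane. Let $\Pi$ solve

$$
M\Pi S^2+D\Pi S+K\Pi=BL .
$$

The *Galerkin moment matching model* $W_{\rm G}$ takes for $U=V$ a basis of the range of $\Pi$. This is the passive model of [1, Prop. 6].

Let $e_\nu(\Sigma)$ be the infimum of $\|W-\widehat W\|_\infty$ over all projections of dimension at most $\nu$. For the requirement $\|W-\widehat W\|_\infty\le\epsilon\|W\|_\infty$, define:

- $\nu_{\rm F}$, the least dimension of any mechanical model that meets it;
- $\nu_{\rm P}$, the least dimension of a projection that meets it;
- $\nu_{\rm G}$, the least number of points for which a model $W_{\rm G}$ meets it.

Then $1\le\nu_{\rm F}\le\nu_{\rm P}\le\nu_{\rm G}$.

### B. Proportional damping

**Definition 1.** For $0<\zeta<1$, the class $\mathcal S_\zeta$ consists of the mechanical systems with $D=\alpha M+\beta K$, $\alpha,\beta>0$ and $\sqrt{\alpha\beta}=\zeta$, whose modes all have damping ratio at most one.

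Every mode then has damping ratio at least $\zeta$. Rescaling time by $\sqrt{\alpha/\beta}$ gives $\alpha=\beta=\zeta$, which we assume in the proofs for this class. Put

$$
\ell=\operatorname{artanh}\zeta,\qquad r=e^{-\ell},\qquad z=r\,\frac{1-s}{1+s},\qquad w=z+\frac1z,\qquad T(s)=\frac1{(1+s)^2}.
$$

The imaginary axis corresponds to $|z|=r$. We have $T=(r+z)^2/(4r^2)$ and $1-r\ge\zeta/2$.

**Lemma 1.** After a congruence, a system in $\mathcal S_\zeta$ has

$$
M=(1+r^2)I+rX,\qquad D=2(1-r^2)I,\qquad K=(1+r^2)I-rX, \tag{3}
$$

with $X$ symmetric and $\|X\|\le2$. Moreover,

$$
W=\frac{T}{z}\,g(w),\qquad g(w)=B^\top(wI-X)^{-1}B=\int\frac{d\mu(x)}{w-x},
$$

where $\mu$ is a positive measure on $[-2,2]$. Every projection of dimension $\nu$ has $\widehat W=T\hat g(w)/z$, with $\hat g$ real rational and $\deg\hat g\le\nu$.

*Proof.* Normalize $M+K=2(1+r^2)I$ and put $X=(M-K)/(2r)$. This gives (3) and

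$$
P(s)=(1+s)^2z\,(wI-X).
$$

The mode belonging to an eigenvalue $x$ of $X$ is not overdamped exactly when $(1-r^2)^2\le(1+r^2)^2-r^2x^2$, that is, when $|x|\le2$. Finally, $\hat g(w)=B^\top V(wU^\top V-U^\top XV)^{-1}U^\top B$. ∎

The range of $\Pi$ is spanned by the vectors $P(s_j)^{-1}B$, together with derivatives at repeated points [1]. Let $z_j$ be the image of $s_j$. By partial fractions, this range is

$$
\mathcal V=\{p(X)q(X)^{-1}B:\ \deg p<\nu\},\qquad q(x)=\prod_{j=1}^\nu(1+z_j^2-z_jx). \tag{4}
$$

**Lemma 2.** Let $X$ be symmetric with $\|X\|\le2$, and let $z_1,\dots,z_\nu\in\mathbb D$ be closed under conjugation. Let $\hat g$ be the Galerkin projection of $g$ onto (4), and let $w=z+1/z$ with $0<|z|<1$. For every polynomial $\chi$ with $\deg\chi\le\nu$ and $\chi(w)\neq0$,

$$
|g(w)-\hat g(w)|\le\frac{2}{\operatorname{dist}(w,[-2,2])}\left|\frac{q(w)}{\chi(w)}\right|^2\int\left|\frac{\chi}{q}\right|^2d\mu. \tag{5}
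$$

Furthermore,

$$
\left|\frac{\hat g(w)}{g(w)}-1\right|\le\frac{4|b(z)|^2}{(1-|b(z)|^2)^2},\qquad b(z)=\prod_{j=1}^\nu\frac{z-z_j}{1-\bar z_jz}. \tag{6}
$$

Estimates of this type are known. In particular, (6) is a complex version of [9, Thm. 2.1]. A short proof is given in Appendix A.

## III. Moment Matching Is Near-Optimal Among Projections

The competitors in the next theorem need not interpolate, be symmetric, or be stable.

**Theorem 1.** For every $\Sigma\in\mathcal S_\zeta$ and every $\nu\ge1$, there are $\nu$ distinct points on the imaginary axis, closed under conjugation, such that

$$
\|W-W_{\rm G}\|_\infty\le C\zeta^{-14}\,e_\nu(\Sigma).
$$

If the point $\sqrt{\alpha/\beta}$ is added with multiplicity $m\ge1$, the bound is multiplied by $\sinh^{-2}(m\ell)$. Hence $O(\zeta^{-1}\log(2/\zeta))$ additional points suffice for $\|W-W_{\rm G}\|_\infty\le e_\nu(\Sigma)$.

The proof is in Appendix B. It shows that both errors are comparable to one extremal integral of a Blaschke product.

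**Remark 1.** The points are harmonic frequencies, so the moments have the steady-state meaning used in [1]. They are constructed from the measure $\mu$, and we do not claim that they are cheap to compute. The exponent $14$ has not been optimized.

## IV. The Cost of Projection

### A. A lower bound for projected models

A projection inherits the proportionality of the damping. This constrains its transfer function on a curve in the left half-plane, and a rational function of low degree cannot change quickly between that curve and the imaginary axis.

**Lemma 3.** If $E\not\equiv0$ is a rational function of $z$ and $r=e^{-\ell}<1$, then

$$
\frac1{2\pi}\int_0^{2\pi}\left|\log\frac{|E(e^{it})|}{|E(re^{it})|}\right|dt\le\ell\deg E .
$$

*Proof.* Write $E$ as a product of $\deg E$ quotients of nonzero affine functions $f(z)=az+c$. The difference

$$
r|f(e^{it})|^2-|f(re^{it})|^2=(1-r)(r|a|^2-|c|^2)
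$$

does not depend on $t$. Hence $\log|f(e^{it})/f(re^{it})|-\ell/2$ has constant sign. By Jensen's formula, its mean is

$$
\log\frac{\max(|a|,|c|)}{\max(r|a|,|c|)}-\frac\ell2\in\Big[-\frac\ell2,\frac\ell2\Big].
$$

The shifts $\ell/2$ cancel in each quotient. Adding the $2\deg E$ terms proves the claim. ∎

Now let $\alpha,\beta\ge0$ with $\zeta=\sqrt{\alpha\beta}<1$. Put $\kappa=1/(1+\sqrt{1-\zeta^2})$ and $\tau(s)=(s-\kappa\alpha)/(1-\kappa\beta s)$. For a real rational function $R$, define

$$
m_R(\omega)=-\frac{\operatorname{Im}[(1+\beta s)R(s)]}{\sqrt{1-\zeta^2}}\quad\text{at }s=\tau(i\omega).
$$

For $\beta=0$, this is $-\operatorname{Im}R(i\omega-\alpha/2)$.

**Theorem 2.** Let $\Sigma$ be mechanical and let $\widehat W$ be a projection of dimension $\nu$. Assume that either

1. $D=\alpha M+\beta K$; or
2. $D\le\alpha M+\beta K$ and $U=V$.

Then every real rational $R\ne\widehat W$ satisfies

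$$
\nu+\frac{\deg R}2\ \ge\ \frac{\zeta}{\pi\operatorname{artanh}\zeta}\int_0^\infty\log^+\!\frac{m_R(\omega)}{|\widehat W(i\omega)-R(i\omega)|}\ \frac{d\omega}{\alpha+\beta\omega^2}. \tag{7}
$$

Here $\log^+x=\log\max(x,1)$, and the prefactor is $1/\pi$ if $\zeta=0$.

The proof is in Appendix C. One applies (7) with a low-degree approximation $R$ of $W$. The quantity $\alpha+\beta\omega^2$ is the half-power bandwidth of a mode at frequency $\omega$. Thus, for light damping, a projection needs about $\pi^{-1}\log(1/\epsilon)$ degrees of freedom per bandwidth wherever $m_R$ is of order one, even if the response there is smooth.

### B. A single oscillator that projection cannot find

Let $\Sigma_n\in\mathcal S_\zeta$ be the system (3) with $X=J_n$ and $B=(1,0,\dots,0)^\top$. Denote its transfer function by $W_n$.

**Theorem 3.** For all $0<\zeta<1$ and $n,\nu\ge1$, the following statements hold.

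1. The one-mass model $T(s)=(1+s)^{-2}$ matches $2n$ moments of $\Sigma_n$ at $s=1$, and
$$d_n:=\|W_n-T\|_\infty\le\frac{2r^{2n}}{1-r^{2n}}.$$
2. Every projection of $\Sigma_n$ of dimension at most $\nu$ satisfies $\|\widehat W-T\|_\infty\ge r^{2\nu}/8$. Hence
$$e_\nu(\Sigma_n)\ge r^{2\nu}/8-d_n .$$
3. For every system in $\mathcal S_\zeta$, the model $W_{\rm G}$ at the $\nu$-fold point $\sqrt{\alpha/\beta}$ satisfies
$$\|W-W_{\rm G}\|_\infty\le\frac{4r^{2\nu}}{(1-r^{2\nu})^2}\,\|W\|_\infty .$$

*Proof.* The three-term recurrence gives $\det((1+z^2)I-zJ_n)=(1-z^{2n+2})/(1-z^2)$. By Cramer's rule,

$$
W_n=T\,\frac{1-z^{2n}}{1-z^{2n+2}},\qquad W_n-T=-T\,\frac{z^{2n}(1-z^2)}{1-z^{2n+2}}. \tag{8}
$$

This proves the first statement.

For the second, put $E=(1+s)^2\widehat W-1$. Since $F_2$ is nonsingular, $\widehat W$ has relative degree at least two, so $\deg E\le2\nu$. By Lemma 1, $E=\hat g(w)/z-1$. On $z=e^{it}$ the value $\hat g(w)$ is real, and therefore $|E(e^{it})|\ge|\sin t|$.

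The mean of $\log|\sin t|$ is $-\log2$. By Lemma 3, the mean of $\log|E|$ on $|z|=r$ is at least $-\log2-2\nu\ell$. On that circle $T=(1+e^{it})^2/4$, so $\log|T|$ has mean $-\log4$. Thus even the geometric mean of $|\widehat W-T|=|TE|$ is at least $r^{2\nu}/8$.

The third statement is (6) with $z_1=\dots=z_\nu=0$. ∎

The model $T$ belongs to the family $\widehat\Sigma_G$ of [1]. Take $S=L=1$, $F_2=1/16$, $F_1=1/8$, $G=1/4$ and $H_1=0$. The family then gives $F_0=GL-F_2S^2-F_1S=1/16$ and $H_0=W_n(1)=1/4$. The loss therefore comes only from choosing the free parameters by projection.

For example, let $\zeta=0.01$ and $n=1000$. One mass gives an error below $5\cdot10^{-9}$, while every projection of dimension $100$ has an error above $0.016$. For $\zeta=3/5$, both $M$ and $K$ have condition number below $9$. In that case no projection of dimension $n-3$ is as accurate as the single mass.

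**Corollary 1.** For $0<\zeta<1$ and $0<\epsilon<1$,

$$
\frac{\log(1/(9\epsilon))}{2\operatorname{artanh}\zeta}\ \le\ \sup_{\mathcal S_\zeta}\frac{\nu_{\rm P}}{\nu_{\rm F}}\ \le\ \sup_{\mathcal S_\zeta}\frac{\nu_{\rm G}}{\nu_{\rm F}}\ \le\ \left\lceil\frac{\log(6/\epsilon)}{2\operatorname{artanh}\zeta}\right\rceil .
$$

*Proof.* For large $n$, the system $\Sigma_n$ has $\nu_{\rm F}=1$. A projection that meets the tolerance satisfies $r^{2\nu}/8\le d_n+\epsilon(1+d_n)\le9\epsilon/8$. The upper bound follows from the third statement of Theorem 3, whose factor is at most $\epsilon$ once $r^{2\nu}\le\epsilon/6$. ∎

The next corollary explains why the balancing methods of the form (2) lack the classical error bound. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the Hankel singular values of $W$.

**Corollary 2.** Fix $n\ge2$. There is no constant $c(n)$ such that all proportionally damped mechanical systems of dimension $n$ satisfy

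$$
e_{n-1}(\Sigma)\le c(n)\sum_{j\ge3}\sigma_j .
$$

*Proof.* Since $\deg T=2$, the system $\Sigma_n$ has $\sigma_j\le d_n$ for $j\ge3$. As $r\to0$, the sum is $O(r^{2n})$, whereas $e_{n-1}(\Sigma_n)\ge r^{2n-2}/8-O(r^{2n})$. ∎

Thus a bound fails even if the projection may keep $n-1$ degrees of freedom and is compared with a model that keeps one.

### C. Perturbations of the damping

For the Galerkin and two-sided models of [1], the gap does not require exact proportionality.

**Proposition 1.** Fix $\zeta$, $\nu\le n$ and $\eta>0$. Consider real data $(M,D,K,B,C_0)$ with output $y=C_0x$, not necessarily symmetric. If they are sufficiently close to those of $\Sigma_n$, then $\|\widehat W-T\|_\infty\ge r^{2\nu}/8-\eta$ for

1. every projection of dimension $\nu$ with $U=V$; and
2. every two-sided moment matching model of [1] whose $\nu$ left and $\nu$ right points lie in the closed right half-plane.

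The proof is in Appendix D.

**Remark 2.** Some restriction on $U$ is natural when the damping is not proportional. If $[MV,\ DV,\ KV,\ B]$ has full column rank, then a suitable $U$ produces arbitrary reduced matrices $F_2,F_1,F_0$ and an arbitrary input vector.

## V. Example

Consider $n$ unit masses joined by unit springs, with both ends fixed. Each mass has a damper $\alpha$ to the ground, and the first mass is driven and observed:

$$
M=I,\qquad D=\alpha I,\qquad K=2I-J_n,\qquad B=(1,0,\dots,0)^\top .
$$

This differs from the chain in [1], whose dampers are parallel to the springs.

**Theorem 4.** Fix $0<\epsilon<1/4$. Let $n\to\infty$ and $\alpha=\alpha_n\to0$, with $n\alpha\ge\log(5/\epsilon)$. Then

$$
\frac2\pi\log\frac1{4\epsilon}\ \le\ \liminf\alpha\,\nu_{\rm P}\ \le\ \limsup\alpha\,\nu_{\rm G}\ \le\ \frac2\pi\log\frac6\epsilon ,
$$

whereas $\nu_{\rm F}$ stays bounded.

For large $n$, the tolerance is also met by a model of dimension $O(\log^2(1/\epsilon))$ with positive diagonal $F_2,F_1,F_0$ and an output $H_1\dot\xi+H_0\xi$. Passivity is not claimed for this last model.

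The proof is in Appendix E. It shows in particular that the constant in (7) is sharp for $\beta=0$. If $n\alpha=\log(5/\epsilon)$ and $\epsilon$ is small, the best projection keeps about $2/\pi\approx64\%$ of the degrees of freedom. A mechanical model of the same accuracy needs a number that does not grow with $n$.

## VI. Conclusion

On $\mathcal S_\zeta$, no projection improves on well-placed Galerkin moment matching by more than a factor depending on $\zeta$. The free parameters in the family of [1] allow much more. They can reduce the dimension by a factor of about $\log(1/\epsilon)/(2\operatorname{artanh}\zeta)$, and this factor is the largest possible. The best dependence on $\zeta$ in Theorem 1 remains open, as do its extensions to overdamped modes and to several inputs.

## Appendices

### A. Proof of Lemma 2

The polynomial $q$ is positive on $[-2,2]$. Let $V$ be an orthonormal basis of $\mathcal V$, and put

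$$
N=(wI-X)^{-1}-V(wI-V^\top XV)^{-1}V^\top .
$$

Then $g-\hat g=B^\top NB$. Also $N=N^\top$, $N(wI-X)V=0$, and $\|N\|\le2/\operatorname{dist}(w,[-2,2])$.

Let $v=\frac{q(w)}{\chi(w)}\chi(X)q(X)^{-1}B$. The polynomial $q-\frac{q(w)}{\chi(w)}\chi$ has degree at most $\nu$ and vanishes at $w$. So $B-v$ lies in the complex range of $(wI-X)V$. Hence $g-\hat g=v^\top Nv$, which gives (5).

The function

$$
F(z)=\Big(\frac1z-z\Big)g(w)=\int\frac{1-z^2}{1+z^2-zx}\,d\mu(x)
$$

has positive real part in $\mathbb D$. So does its analogue $\hat F$, because $B^\top q(X)^{-1}B>0$ implies $V^\top B\ne0$. Therefore $\hat F/F=((1+\psi)/(1-\psi))^2$ for a holomorphic $\psi:\mathbb D\to\mathbb D$.

By (5) with $\chi=x^\nu$, the difference $F-\hat F$ is divisible by $b^2$, and hence so is $\psi$. The Schwarz lemma gives $|\psi|\le|b|^2$. Since $\hat F/F-1=4\psi/(1-\psi)^2$, (6) follows. ∎

### B. Proof of Theorem 1

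We first record a quadrature estimate.

**Lemma 4.** Let $\rho>0$ be $2\pi$-periodic and $C^1$, with $\int_0^{2\pi}\rho=\nu$ and $|\rho'|\le A\rho$, where $A\ge1$. Let $t_1,\dots,t_\nu$ divide the circle into arcs of $\rho$-mass one, and put

$$
\mathcal Q[f]=\sum_jf(t_j)-\int_0^{2\pi}f\rho\,dt .
$$

Then $|\mathcal Q[f]|\le\frac12\operatorname{Var}f$ for continuous periodic $f$ of bounded variation. Moreover, for every $t_0$,

$$
\mathcal Q\big[\log|e^{it}-e^{it_0}|\big]\le\log A+C .
$$

*Proof.* The first claim follows by integrating by parts against a sawtooth function bounded by $1/2$.

For the second, take $t_0=0$. We may assume that $0$ is not a node. Put

$$
f_1(t)=\log\min\{A\operatorname{dist}(t,2\pi\mathbb Z),1\}.
$$

The function $\log|e^{it}-1|-f_1$ has variation at most $2\log A+C$. It therefore suffices to show that $\mathcal Q[f_1]\le4$.

Use $\Theta(t)=\int_0^t\rho$ as the variable. Then $\mathcal Q$ is the error of the trapezoidal rule with unit steps. Since $t\rho(t)$ is nondecreasing for $|t|\le1/A$, the function $f_1$ is concave in $\Theta$ on $(0,\nu)$. Hence every arc that does not contain $0$ contributes at most zero.

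For $|t|\le1/A$ we have $e^{-1}\le\rho(t)/\rho(0)\le e$. With $\lambda=A/\rho(0)$, it follows that for all $t$,

$$
\big|f_1-\log\min\{\lambda\operatorname{dist}(\Theta,\nu\mathbb Z),1\}\big|\le1 .
$$

On the arc containing $0$, the endpoint values of $f_1$ are thus at most $1+\log\min(\lambda,1)$. Its integral over that arc is at least $-3+\log\min(\lambda,1)$. This arc contributes at most $4$. ∎

*Step 1: an extremal quantity.* Let $\mathcal E$ be the interior of the ellipse $y(t)=re^{it}+r^{-1}e^{-it}$. This ellipse is the image of the imaginary axis in the $w$-plane. Let $\varphi:\mathcal E\to\mathbb D$ be conformal and real on the real axis. Put

$$
b_a=\frac{\varphi-\varphi(a)}{1-\overline{\varphi(a)}\,\varphi},\qquad 
\mathcal B_\nu=\min_{a_1,\dots,a_\nu\in[-2,2]}\int\prod_{j=1}^\nu|b_{a_j}|^2\,d\mu .
$$

*Step 2: every projection has error at least a multiple of $\mathcal B_\nu$.* Let $\widehat W$ be a projection of dimension at most $\nu$ with finite error $\epsilon$. Put $w_0=r+1/r$, so that $w+w_0=(z+r)(1+rz)/(rz)$. On $\partial\mathcal E$, Lemma 1 gives

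$$
|w+w_0|^2\,|g-\hat g|=\frac{4|1+rz|^2}{r}\,|W-\widehat W|\le\frac{16\epsilon}r .
$$

In particular, $(w+w_0)^2\hat g$ has no pole on $\partial\mathcal E$.

Let $h=\prod b_c$, where $c$ runs over the poles of $\hat g$ in $\mathcal E$, with multiplicity. There are at most $\nu$ factors. The function $h$ is real on the real axis and unimodular on $\partial\mathcal E$, and $h^2\hat g$ is holomorphic in $\mathcal E$. The ellipse has length at most $4\pi/r$. By Cauchy's theorem,

$$
\int(x+w_0)^2h^2\,d\mu=\frac1{2\pi i}\oint_{\partial\mathcal E}(w+w_0)^2h^2\,(g-\hat g)\,dw\le\frac{32\epsilon}{r^2}.
$$

On $[-2,2]$ we have $x+w_0\ge(1-r)^2/r$.

The interval $[-2,2]$ is a geodesic segment in the hyperbolic metric of $\mathcal E$. Moving each $c$ to its nearest point on this segment does not increase $|b_c(x)|$ for $x\in[-2,2]$. Adding further factors does not increase the product either. Hence

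$$
\mathcal B_\nu\le32(1-r)^{-4}e_\nu(\Sigma)\le C\zeta^{-4}e_\nu(\Sigma). \tag{9}
$$

*Step 3: choice of the points.* Let $a_j=2\cos\vartheta_j$ attain $\mathcal B_\nu$. Now put $h=\prod b_{a_j}$ and $\chi(x)=\prod(x-a_j)$.

Let $\rho(t)\,dt$ be the sum of the harmonic measures of the points $a_j$ on $\partial\mathcal E$. The map $2\cos\vartheta$ sends the strip $|\operatorname{Im}\vartheta|<\ell$ onto $\mathcal E$. The Poisson kernel of the strip therefore gives

$$
\rho(t)=\frac1{4\ell}\sum_{j=1}^\nu\sum_{k\in\mathbb Z}\sum_\pm\operatorname{sech}\frac{\pi(t\pm\vartheta_j+2\pi k)}{2\ell}.
$$

Thus $\rho$ is even and satisfies the hypotheses of Lemma 4 with $A=\pi/(2\zeta)$.

Define $t_j\in(-\pi,\pi)$ by $\int_0^{t_j}\rho=j-(\nu+1)/2$, and take $z_j=re^{it_j}$. The corresponding points $s_j=-i\tan(t_j/2)$ are finite, distinct and closed under conjugation. Up to a constant factor, $q(x)=\prod(x-y(t_j))$.

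*Step 4: the error of this model.* The Green function of $\mathcal E$ with pole $a$ is $-\log|b_a|$. Hence, on $\overline{\mathcal E}$,

$$
\log|\chi(x)/h(x)|=\int_0^{2\pi}\log|x-y(t)|\,\rho(t)\,dt .
$$

It follows that

$$
|\chi/q|=|h|\,e^{-\Delta},\qquad\Delta(x)=\mathcal Q\big[\log|x-y(\cdot)|\big].
$$

For $x=2\cos\theta$,

$$
|x-y(t)|=r^{-1}|1-re^{i(t+\theta)}|\,|1-re^{i(t-\theta)}| .
$$

The logarithm of each of the last two factors has variation $2\log\frac{1+r}{1-r}$. Lemma 4 gives $\Delta(x)\ge-2\log(4/\zeta)$.

For $w=y(t_0)$,

$$
|w-y(t)|=r^{-1}|e^{it}-e^{it_0}|\,|1-r^2e^{i(t+t_0)}| .
$$

The logarithm of the last factor has variation $2\log(1/\zeta)$. Lemma 4 gives $\Delta(w)\le2\log(1/\zeta)+C$.

Insert both bounds in (5). Use $|h(w)|=1$, $\operatorname{dist}(w,[-2,2])\ge(1-r)^2/r$ and $|T|\le1$. This yields

$$
\|W-W_{\rm G}\|_\infty\le C\zeta^{-10}\mathcal B_\nu .
$$

Together with (9), the first claim follows.

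Adding $m$ points $z_j=0$ leaves $q$ unchanged and allows the degree of $\chi$ to grow by $m$. Multiply $\chi$ by the Chebyshev polynomial of degree $m$ in $x/2$. Its modulus is at most $1$ on $[-2,2]$ and at least $\sinh(m\ell)$ on $\partial\mathcal E$. This proves the second claim. The last claim follows from $\ell\ge\zeta$. ∎

### C. Proof of Theorem 2

Let $s=\tau(i\omega)$ with $\omega>0$. Direct calculation gives

$$
\operatorname{Im}s>0,\qquad|1+\beta s|=\sqrt{1-\zeta^2},\qquad\alpha+2\operatorname{Re}s+\beta|s|^2=0 .
$$

The last identity says that $\phi=(s^2+\alpha s)/(1+\beta s)$ is real. Put $D_0=\alpha F_2+\beta F_0-F_1$. Then, away from poles,

$$
(1+\beta s)\widehat W=B^\top VN^{-1}U^\top B,\qquad N=\phi F_2+F_0-\frac{s}{1+\beta s}D_0 .
$$

In case 1, $D_0=0$, so this value is real. In case 2, $N$ is complex symmetric and $D_0\ge0$, so $\operatorname{Im}N\le0$. With $v=N^{-1}V^\top B$, the value equals $v^*\overline Nv$ and has nonnegative imaginary part. In both cases, $E=\widehat W-R$ satisfies

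$$
|E(\tau(i\omega))|\ge m_R(\omega)\quad\text{for almost all }\omega>0. \tag{10}
$$

Suppose first that $\alpha,\beta>0$. Put $p=\sqrt{\alpha/\beta}$ and $z=r(p-s)/(p+s)$. Since $\kappa\zeta=\tanh(\ell/2)$, the map $\tau$ becomes $z\mapsto z/r$. On the imaginary axis, $z=re^{it}$ with $|dt|=2\zeta\,d\omega/(\alpha+\beta\omega^2)$. Lemma 3 and conjugate symmetry give

$$
\frac{\zeta}{\pi\ell}\int_0^\infty\left|\log\frac{|E(\tau(i\omega))|}{|E(i\omega)|}\right|\frac{d\omega}{\alpha+\beta\omega^2}\le\frac{\deg E}2 .
$$

This inequality holds for every nonzero real rational $E$. By Fatou's lemma, it extends to $\alpha=0$ and to $\beta=0$. Combining it with (10) and $\deg E\le2\nu+\deg R$ proves (7). ∎

### D. Proof of Proposition 1

For $\Sigma_n$ itself, all the listed models have $F_2$ nonsingular and no imaginary pole. For $U=V$, this follows from definiteness. In the two-sided case, the two spaces have the form (4), with polynomials $q$ and $\tilde q$ that are positive on $[-2,2]$. In suitable bases,

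$$
U^\top(wI-X)V=\left[\int x^{j+k}\,\frac{w-x}{q(x)\tilde q(x)}\,d\mu(x)\right]_{j,k=0}^{\nu-1}.
$$

This matrix is nonsingular for $w\notin[-2,2]$, because $w-x$ stays in an open half-plane and $\mu$ has $n\ge\nu$ atoms. The value $w=-w_0$ gives the claim for $F_2$.

Both families of models are parameterized by compact sets. For $U=V$, the parameter is an orthonormal basis. In the two-sided case, it consists of two conjugate-closed $\nu$-tuples in the disc $|z|\le r$. The right space is spanned by the divided differences of $z\mapsto(1+s)^2P(s)^{-1}B$ at these points, and the left space is obtained in the same way from the transposed data. These vectors are jointly continuous in the points and the data, and they are independent for $\Sigma_n$.

Consequently, $\widehat W$ depends continuously on the data in the norm $\|\cdot\|_\infty$, uniformly in the parameter. The second statement of Theorem 3 completes the proof. ∎

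### E. Proof of Theorem 4

For the chain, $P(s)=wI-J_n$ with $w=2+s^2+\alpha s$. Define $z$ by $w=z+1/z$ and $|z|\le1$. Then (4) and Lemma 2 apply with $X=J_n$, and the determinant formula used for (8) gives

$$
W=g(w)=z\,\frac{1-z^{2n}}{1-z^{2n+2}},\qquad W(0)=\frac n{n+1}.
$$

For $s=i\omega$ with $\omega>0$, write $z=e^{-\gamma-i\theta}$, where $\gamma>0$ and $0<\theta<\pi$. Then

$$
2\sinh\frac\gamma2\cos\frac\theta2=\operatorname{Re}\sqrt{w-2}=\alpha\left(\frac{\omega}{2(\omega+\sqrt{\omega^2+\alpha^2})}\right)^{1/2}.
$$

Given $\delta\in(0,1)$, we can therefore fix $\Lambda$ such that

$$
2\sinh\frac\gamma2\cos\frac\theta2\ge(1-\delta)\frac\alpha2\qquad\text{for }\omega\ge\Lambda\alpha. \tag{11}
$$

*Step 1: low frequencies.* Let $\hat g$ be $g$, or a sequence of Galerkin projections with $\hat g(2+t)/g(2+t)\to1$ for each fixed $t>0$. We claim that $\hat g(w)\to1$ uniformly for $0\le\omega\le\Lambda\alpha$.

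With $\phi=w-2$, write $\hat g(w)=\int(\lambda+\phi)^{-1}d\hat\mu(\lambda)$, where $\hat\mu$ is a positive measure on $\lambda>0$. The variational characterization of Galerkin projections gives $\hat g(2)\le g(2)<1$.

In the stated range, $\arg\phi\le\pi/2+\arctan\Lambda$. Hence $\lambda+|\phi|\le C_\Lambda|\lambda+\phi|$. Once $|\phi|\le t$,

$$
|\hat g(2)-\hat g(w)|\le C_\Lambda\big(\hat g(2)-\hat g(2+|\phi|)\big)\le C_\Lambda\big(1-\hat g(2+t)\big).
$$

Also $0\le1-\hat g(2)\le1-\hat g(2+t)$. Let $n\to\infty$ and then $t\to0$. The right sides tend to zero, which proves the claim.

*Step 2: the limiting response.* Let

$$
W_*(s)=\big(\sqrt{1+s^2/4}-s/2\big)^2 .
$$

This function is uniformly continuous on the closed right half-plane and has modulus at most one there. We have $z=W_*(\sqrt{w-2})$ and $|\sqrt{w-2}-i\omega|\le\alpha$. Hence $z\to W_*(i\omega)$ uniformly in $\omega$.

Moreover, $|W-z|\le2/(e^{2n\gamma}-1)$. Use this bound with (11) for $\omega\ge\Lambda\alpha$, and use Step 1 for the remaining frequencies. Letting $\delta\to0$ gives

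$$
\limsup\|W-W_*\|_\infty\le\frac2{5/\epsilon-1}\le\frac\epsilon2. \tag{12}
$$

Applying (12) with $\epsilon/2$ in place of $\epsilon$ produces one fixed chain within $\epsilon/3$ of $W_*$. Since $\|W\|_\infty\ge n/(n+1)$, this chain meets the tolerance for all large $n$. Thus $\nu_{\rm F}$ is bounded.

*Step 3: small rational approximants.* This is a standard construction with the root-exponential rate of Newman [16]. Write

$$
W_*=\Big(1+\frac s2\Big)^{-2}\Big(\frac s{2+s}+\sqrt Y\Big)^{-2},\qquad Y=\frac12+\frac12\Big(\frac{2-s}{2+s}\Big)^2 .
$$

On the closed right half-plane, including infinity, we have $\operatorname{Re}Y\ge0$ and $|Y|\le1$. The second bracket in $W_*$ is continuous and nonzero there, so it is bounded away from zero.

In the formula

$$
\sqrt Y=\frac1\pi\int_0^\infty\frac Y{Y+t}\,\frac{dt}{\sqrt t},
$$

the factor $Y/(Y+t)$ has modulus at most $\min(1,1/t)$. Discard $t\notin[2^{-k},2^k]$. On each remaining dyadic interval, keep $k$ terms of the expansion of $1/(Y+t)$ about the midpoint. The relative error of that expansion is at most $3^{-k}$.

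For large $k$, substitution gives a stable, strictly proper, real rational function $R$ with

$$
\deg R=O(k^2),\qquad\|R-W_*\|_\infty=O(2^{-k/2}).
$$

After an arbitrarily small perturbation, its poles are simple. Then $R$ is a sum of at most $\deg R$ terms $(h_1s+h_0)/(s^2+f_1s+f_0)$ with $f_1,f_0>0$. With (12), this proves the statement about the diagonal model.

*Step 4: the lower bound.* Fix such an $R$ with $\|R-W_*\|_\infty\le\delta<\epsilon/4$. By (12), for large $n$, every projection that meets the tolerance satisfies $\|\widehat W-R\|_\infty\le2\epsilon$.

Uniformly on $[0,2]$,

$$
m_R(\omega)\to-\operatorname{Im}R(i\omega)\ge\omega\sqrt{1-\omega^2/4}-\delta .
$$

In particular $\widehat W\ne R$ for large $n$, because $m_{\widehat W}=0$. Apply Theorem 2 with $\beta=0$, let $n\to\infty$, and then let $\delta\to0$. This gives

$$
\liminf\alpha\,\nu_{\rm P}\ge\frac1\pi\int_0^2\log\frac{\omega\sqrt{1-\omega^2/4}}{2\epsilon}\,d\omega=\frac2\pi\log\frac2{e^2\epsilon}\ge\frac2\pi\log\frac1{4\epsilon}.
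$$

*Step 5: the upper bound.* The function $\delta+(1-\delta)\frac\pi2\cos\frac\theta2$ on $[-\pi,\pi]$ is positive, even and continuous, and it has mean one. Approximate it uniformly by a Riemann sum of its Poisson integral, with rational weights. This gives a conjugate-closed list $c_1,\dots,c_k\in\mathbb D\setminus(-1,0]$, with repetitions allowed, and a number $\gamma_0>0$. They can be chosen so that, for $0\le\gamma\le\gamma_0$,

$$
\frac1k\sum_{j=1}^k\frac{1-|c_j|^2}{|1-\bar c_jz|^2}\ge(1-\delta)\frac\pi2\cos\frac\theta2,\qquad1-|z|^2\ge4(1-\delta)\sinh\frac\gamma2 .
$$

For small $\alpha$, each $c_j$ corresponds to a point $s$ in the right half-plane.

Use each $c_j$ with multiplicity $m$. Choose $\nu=km$ minimal subject to $(1-\delta)^3\pi\alpha\nu/2\ge\log(6/\epsilon)$. For $\omega\ge\Lambda\alpha$ and $\gamma\le\gamma_0$, the inequality $-\log x\ge1-x$ and (11) give

$$
-\log|b(z)|^2\ge m(1-|z|^2)\sum_{j=1}^k\frac{1-|c_j|^2}{|1-\bar c_jz|^2}\ge(1-\delta)^3\,\frac{\pi\alpha\nu}2\ge\log\frac6\epsilon .
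$$

Since $m\to\infty$, we also have $b\to0$ uniformly on compact subsets of $\mathbb D$. This covers $\gamma\ge\gamma_0$. By (6), the relative error is therefore at most $\epsilon$ for all $\omega\ge\Lambda\alpha$, once $n$ is large.

The same convergence and (6) verify the hypothesis of Step 1. So $W-W_{\rm G}\to0$ uniformly for $0\le\omega\le\Lambda\alpha$. Letting $\delta\to0$ gives $\limsup\alpha\,\nu_{\rm G}\le\frac2\pi\log\frac6\epsilon$. ∎
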